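# The ordinary heat equation as a coarse-grid model in multigrid-reduction-in-time for unsteady fractional Laplacian problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When multigrid-reduction-in-time (MGRIT) is applied to the spectral fractional Laplacian of order $\alpha\in(0,2)$ through the Caffarelli–Silvestre extension, every sequential coarse step requires a solve on a cylinder with one extra dimension. We show that one backward Euler step of the ordinary heat equation can replace this solve, provided that the step sizes follow an explicit heavy-tailed sequence. The fine scheme is backward Euler on a uniform temporal mesh, with a sufficiently resolved extension. We use F-relaxation, or FCF-relaxation with the sequence shifted once per iteration. The two-level method converges with any factor above $\max\{\rho_\alpha,1/2\}$, where $\rho_\alpha=\cos(\pi\alpha/4)^{2/\alpha}$, uniformly in the mesh sizes, the coarsening factor and the final time. No sequence of step sizes gives a uniform factor below $\rho_\alpha$, so the result is sharp for $\alpha\le1$. In contrast, uniform convergence with a time-independent coarse propagator requires a number of cylinder layers at least logarithmic in the number of coarse steps.

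**Keywords:** fractional Laplacian, Caffarelli–Silvestre extension, multigrid-in-time, parareal, subordination, low-discrepancy sequence.

## 1. Introduction

Diffusion driven by long jumps is commonly modelled by

$$\partial_tu+(-\Delta)^{\alpha/2}u=f\quad\text{in }\Omega\times(0,T],\qquad u(\cdot,0)=u_0. \tag{1.1}$$

Here $\alpha\in(0,2)$, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz polytope, and the operator is the spectral power of the Dirichlet Laplacian. We write $s=\alpha/2$ throughout.

The Caffarelli–Silvestre extension [1] turns (1.1) into a local problem on $\Omega\times(0,\infty)$, which can be discretized by finite elements (FE) [2]. The resulting time steps are expensive, and this motivates parareal [3] and MGRIT [4]. Their linear two-level theory was developed in [5–7]. Yue et al. [8] extended it to FCF-relaxation with time-dependent, simultaneously diagonalizable propagators and applied it to the extension of (1.1). In their method each coarse step is again a solve on the whole cylinder, and these solves are sequential.

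Coarse propagators have been designed in several other ways. Wu and Zhou [9] studied parareal for space-fractional diffusion. Huang and Wu [10] simplified the coarse model by optimizing a constant coefficient, while retaining the fractional power. Jin, Lin and Zhou [11] optimized a time-independent rational function of the generator, which for (1.1) is the fractional operator itself. Gander, Ohlberger and Rave [12] analyzed parareal with no coarse propagator, which relies on the decay over each coarse interval. We know of no work on the following question: *can the cylinder be removed from the coarse grid, so that the coarse model is just the heat equation on $\Omega$?*

A fixed heat step cannot work, because its symbol scales with the wrong power of the frequency. The framework of [8], however, lets the coarse propagator vary in time, and Bochner's subordination [13] represents fractional diffusion as ordinary diffusion run by an irregular clock. We construct a deterministic clock of this kind. For backward Euler on a uniform fine mesh and the two-level Algorithm 1 below, we prove three results in terms of

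$$\rho_\alpha=\cos(\pi\alpha/4)^{2/\alpha}.$$

- If the extension is sufficiently resolved, one heat step per coarse interval gives uniform convergence with any factor above $\max\{\rho_\alpha,1/2\}$ (Theorem 1).
- No clock gives a uniform factor below $\rho_\alpha$ (Theorem 2). Thus $\rho_\alpha$ is the exact threshold for $\alpha\le1$. For the half-Laplacian it is $1/2$.
- A time-independent rational coarse propagator needs degree at least $c\log N_c-C$ to converge uniformly on $N_c$ coarse intervals (Theorem 3).

Section 2 describes the discretization and the ingredients of the clock. Section 3 presents the algorithm and its convergence analysis. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Mathematical preliminaries

### 2.1. The fully discrete scheme

Let $M_h$ and $A_h$ be the mass and stiffness matrices of linear elements on a shape-regular mesh of $\Omega$. Let $\xi_\omega>0$ be the eigenvalues of $L_h=M_h^{-1}A_h$. Discretize the truncated cylinder $\Omega\times(0,\mathcal Y)$ by tensor products, as in [2,8]. After the unknowns above the base are eliminated, backward Euler with step $\tau$ has the propagator

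$$\Psi=(I+\tau\psi(L_h))^{-1},\qquad \psi(\xi)=\min_{\phi(0)=1}\frac1{d_\alpha}\int_0^{\mathcal Y}y^{1-\alpha}(\phi'^2+\xi\phi^2)\,dy .$$

Here $d_\alpha=2^{1-\alpha}\Gamma(1-s)/\Gamma(s)$, and $\phi$ ranges over the piecewise linear functions vanishing at $\mathcal Y$. With $D$ layers of elements, $\Psi$ is a rational function of $L_h$ of degree at most $D$, by Cramer's rule; compare [14].

Without truncation or discretization the minimum equals $\xi^s$. Hence $\psi(\xi)\ge\xi^s$. We assume throughout that, for some $\delta\in[0,1]$,

$$\xi_\omega^s\le\psi(\xi_\omega)\le(1+\delta)\xi_\omega^s\quad\text{for all }\omega. \tag{2.1}$$

For given $h$ and $\delta>0$, this holds once the cylinder is long enough and its mesh is fine enough. We also admit $\psi(\xi)=\xi^s$.

Let $m\ge2$ be the coarsening factor and $\tilde\tau=m\tau=T/N_c$. For an eigenvalue $\xi=\xi_\omega$ put

$$z=z_\omega=\tilde\tau\xi^s,\qquad\lambda=(1+\tau\psi(\xi))^{-m},\qquad q=1-\lambda,\qquad\lambda_0=(1+z/m)^{-m}.$$

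Then

$$e^{-z}\le\lambda_0\le(1+z/2)^{-2},\quad 0\le\lambda_0-\lambda\le\delta z,\quad \lambda\ge e^{-2z},\quad \frac z{1+z}\le q\le2z. \tag{2.2}$$

### 2.2. The Lamperti law and the van der Corput sequence

Define the decreasing function

$$\vartheta(v)=\Big(\frac{\sin(\pi s(1-v))}{\sin(\pi sv)}\Big)^{1/s},\qquad0<v<1.$$

For uniformly distributed $v$, the variable $\vartheta(v)$ has the Lamperti law, that of a ratio of two independent positive $s$-stable variables. It satisfies

$$\int_0^1\log(1+x\vartheta(v))\,dv=\frac1s\log(1+x^s) \tag{2.3}$$

for $x>0$; see James [15, Section 2.1 and Proposition 2.3]. By analytic continuation, (2.3) holds on $\mathbb C\setminus(-\infty,0]$ with principal branches.

For $g>0$ let $\mu(v)=(1+g^{1/s}\vartheta(v))^{-1}$. This function increases from $0$ to $1$, and differentiating (2.3) gives

$$\int_0^1(1-\mu(v))\,dv=\frac g{1+g}. \tag{2.4}$$

For $k=\sum_jb_j2^j\ge1$ with binary digits $b_j$, the van der Corput point is $v_k=\sum_jb_j2^{-j-1}$. We need a local version of Koksma's inequality [16].

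**Lemma 1.** *For every Lipschitz function $F$ on $[0,1]$ and any $n$ consecutive indices $k$,*

$$\Big|\sum_kF(\mu(v_k))-n\int_0^1F(\mu(v))\,dv\Big|\le\operatorname{Lip}(F)\,\big(3+\log_2(1+ng)\big).$$

**Proof.** The point $v_k$ lies in a given dyadic interval of length $2^{-j}$ exactly when $k$ lies in one residue class modulo $2^j$. The counting error for such an interval is therefore at most one.

Choose $J$ with $n\le2^J<2n$. The interval $[0,x)$ consists of at most one dyadic interval of each length $2^{-j}\in[2^{-J},x]$, together with part of one of length $2^{-J}$. The last piece also has counting error at most one. Thus

$$|\#\{k:v_k<x\}-nx|\le3+\log_2(1+nx).$$

Integration by parts bounds the error in the lemma by $\operatorname{Lip}(F)\int_0^1(3+\log_2(1+nx))\,d\mu(x)$. Now use Jensen's inequality and $\int x\,d\mu(x)\le g$, which follows from (2.4). ∎

## 3. MGRIT with heat propagators and a uniform two-level convergence upper bound

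### 3.1. The two-level algorithm

A *clock* is a sequence $\theta_k\ge0$, $k\ge1$, extended by zero for $k\le0$. It defines the coarse propagators

$$\Phi_k=(M_h+\theta_kA_h)^{-1}M_h,\quad\text{with eigenvalues }\mu_k=(1+\theta_k\xi)^{-1}.$$

As usual, the C-points are the times $k\tilde\tau$. F-relaxation propagates from each C-point to the following $m-1$ fine points, and C-relaxation propagates one step onto each C-point.

**Algorithm 1.** For $\nu=1,2,\dots$:

1. Apply F-relaxation or FCF-relaxation with the fine propagator $\Psi$.
2. Compute the residuals $r_k$ at the C-points.
3. Starting from $c_0=0$, compute $c_k=\Phi_kc_{k-1}+r_k$ in the F case, or $c_k=\Phi_{k-\nu}c_{k-1}+r_k$ in the FCF case.
4. Add $c_k$ to the approximation at the $k$-th C-point.

The F case is parareal. If $\Phi_k$ is replaced by a time-independent propagator, the FCF case is the standard method. Our clock is

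$$\theta_k=(\gamma\tilde\tau)^{1/s}\vartheta(v_k), \tag{3.1}$$

where $\gamma$ and an auxiliary radius $R$ are

$$R=\rho_\alpha^{-1},\quad\gamma=R\cot\frac{\pi\alpha}4\quad(\alpha\le1),\qquad\qquad R=\gamma=2\quad(\alpha\ge1). \tag{3.2}$$

For $\alpha=1$ this reads $\theta_k=4\tilde\tau^2\cot^2(\pi v_k/2)$.

Expand the error at the C-points $n=1,\dots,N_c$ in an $M_h$-orthonormal eigenbasis. As in [5,11], we measure it by

$$|||e|||^2=\sum_\omega\max_n|e_{n,\omega}|^2.$$

This norm dominates $\max_n\|e_n\|_{L^2(\Omega)}$. For the zero initial guess, Minkowski's inequality bounds $|||e^{(0)}|||$ by $\|u_0\|+\tau\sum_j\|f_j\|$, with the $L^2$ norms of the discrete data. We seek the estimate

$$|||e^{(\nu)}|||\le K\rho^\nu|||e^{(0)}|||\qquad\text{for all }\nu\ge1\text{ and all }e^{(0)}. \tag{3.3}$$

It is equivalent to the same estimate in the maximum norm for each mode.

### 3.2. A uniform two-level convergence analysis

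The analysis rests on the following inequality, which is proved in Section 3.3.

**Lemma 2.** *Let $R,\gamma$ be as in (3.2), $z>0$ and $e^{-z}\le\lambda\le(1+z/2)^{-2}$. Put $q=1-\lambda$, $\varrho=Rq$ and $g=\gamma z$. If $a>0$ and $\varphi\in[0,\pi]$ satisfy $a^2+2a\varrho\cos\varphi+\varrho^2=1$, then*

$$|a^s+g(R\lambda)^se^{\mathrm is\varphi}|\le1+g. \tag{3.4}$$

Fix $\rho\in(1/R,1)$. In this subsection $c$ and $C$ are positive constants depending only on $\alpha$ and $\rho$.

**S1. A generating function.** This stage holds for arbitrary real $\mu_k$. With F-relaxation, one iteration maps the error $e$ of a mode to $e'=Ee$, where

$$e'_n=\mu_ne'_{n-1}+(\lambda-\mu_n)e_{n-1},\qquad e_0=e_0'=0.$$

FCF-relaxation first applies $\lambda S$, where $(Se)_n=e_{n-1}$; compare [17]. Let $E_{[\nu]}$ be $E$ with $\mu_{n-\nu}$ in place of $\mu_n$. Then $E_{[\nu]}S^\nu=S^\nu E$, so

$$e^{(\nu)}=E^\nu e^{(0)}\quad\text{(F)},\qquad e^{(\nu)}=\lambda^\nu S^\nu E^\nu e^{(0)}\quad\text{(FCF)}. \tag{3.5}$$

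Define

$$w_k(\zeta)=\mu_k+\zeta(\lambda-\mu_k),\qquad\Pi_{j,n}(\zeta)=\prod_{k=j+1}^nw_k(\zeta).$$

The polynomial $W_n=\sum_{\nu\ge1}\zeta^\nu(E^\nu e)_n$ satisfies $W_n=w_nW_{n-1}+\zeta(\lambda-\mu_n)e_{n-1}$. Hence

$$W_n=\zeta\sum_{j=2}^n\Pi_{j,n}(\zeta)(\lambda-\mu_j)e_{j-1}. \tag{3.6}$$

**S2. The mean growth rate.** For the clock (3.1) we have $\mu_k=\mu(v_k)$ with $g=\gamma z$. Let $\zeta$ be nonreal with $|\zeta|=R$, and put $A=1-\zeta(1-\lambda_0)$ and $B=\zeta\lambda_0$. Then

$$\mu(v)+\zeta(\lambda_0-\mu(v))=\frac{A+Bg^{1/s}\vartheta(v)}{1+g^{1/s}\vartheta(v)}.$$

The ratio $B/A$ is nonreal. Since $A+\zeta(1-\lambda_0)=1$, the numbers $a=|A|$ and $\varphi=|\arg(B/A)|$ satisfy the hypothesis of Lemma 2 for $\lambda_0$. Therefore (2.3) gives

$$\int_0^1\log|\mu(v)+\zeta(\lambda_0-\mu(v))|\,dv=\frac1s\log\frac{|a^s+g(R\lambda_0)^se^{\mathrm is\varphi}|}{1+g}\le0. \tag{3.7}$$

**S3. Decay of the products.** Put $\bar z=\min\{z,1\}$. We claim that, if $\delta$ is small enough,

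$$|\Pi_{j,j+n}(\zeta)|\le Ce^{-cn\bar z}\qquad\text{for }|\zeta|=1/\rho. \tag{3.8}$$

Since $|\zeta|\le2$, we always have $|w_k|\le3$. For even $k$ we have $v_k<1/2$, and so $\mu_k\le g^{-1/s}$. Thus there is $z_1=z_1(\alpha)$ such that $|w_k|\le1/12$ for all even $k$ when $z\ge z_1$. This proves (3.8) for those modes.

Now let $z\le z_1$ and fix $r_1\in(1/\rho,R)$. For $|\zeta|<R$ set

$$F_\zeta(\mu,\lambda)=\log\max\big\{|\mu+\zeta(\lambda-\mu)|,\ |R(\lambda-\mu)+\zeta\mu/R|\big\}.$$

The squares of the two moduli differ by $(\mu^2-R^2(\lambda-\mu)^2)(1-|\zeta|^2/R^2)$. They agree on $|\zeta|=R$, and the larger one has no zero in the open disc. Hence $F_\zeta$ is the Poisson integral of $\log|\mu+\zeta(\lambda-\mu)|$ over that circle. By (3.7) and Fubini's theorem,

$$\int_0^1F_\zeta(\mu(v),\lambda_0)\,dv\le0.$$

For $|\zeta|=r_1$ the maximum defining $F_\zeta$ is at least $(1-r_1/R)\lambda/2$. So $F_\zeta$ has Lipschitz constant at most $C$ on $[0,1]\times[e^{-2z_1},1]$. Lemma 1 and (2.2) give

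$$\log|\Pi_{j,j+n}|\le C\delta nz+C\log(2+nz)\qquad(|\zeta|=r_1).$$

On a circle $|\zeta|=r_0<1$ we have $\log|w_k|\le|w_k|-1\le-(1-r_0)(1-\mu_k)+r_0q$. For small $r_0=r_0(\alpha)$, Lemma 1, (2.2) and (2.4) yield

$$\log|\Pi_{j,j+n}|\le-cnz+C\log(2+nz)\qquad(|\zeta|=r_0).$$

Hadamard's three-circles theorem now proves (3.8) for $\delta\le\delta_0(\alpha,\rho)$.

**S4. Extraction of the coefficients.** Cauchy's estimate applied to (3.6) gives

$$\|E^\nu\|_\infty\le C\rho^{\nu}\max_n\sum_{j=2}^ne^{-c(n-j)\bar z}\,(q+1-\mu_j).$$

The sum of $q+1-\mu_j$ over any $\lceil1/\bar z\rceil$ consecutive indices is at most $C$. This is trivial for $z\ge1$, and follows from Lemma 1 and (2.4) for $z<1$. Summing over such blocks gives $\|E^\nu\|_\infty\le C\rho^\nu$.

In view of (3.5), we have proved the following result.

**Theorem 1.** *Let $0<\alpha<2$ and $\max\{\rho_\alpha,1/2\}<\rho<1$. There are $\delta_0>0$ and $K$, depending only on $\alpha$ and $\rho$, with the following property. If (2.1) holds with $\delta\le\delta_0$, then both versions of Algorithm 1 with the clock (3.1) satisfy (3.3), for all $\Omega$, $h$, $\tau$, $N_c$ and $m\ge2$.*

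**Remark 1.** The clock depends only on $\alpha$ and $\tilde\tau$, and needs no spectral bounds. The cheaper coarse solve has a price: rediscretization on the full cylinder gives the smaller factors $0.2984$ (F) and $0.1115$ (FCF) [5,6].

**Remark 2.** The single-iteration Euclidean norms studied in [7,8] do not detect this convergence. Fix $\Omega$ and $T$, take the lowest mode, and let $n$ be the largest power of two not exceeding $N_c$. Then $nz\asymp1$, $v_n=1/(2n)$, and $v_1,\dots,v_{n-1}$ are the points $l/n$. For large $N_c$, both $|\lambda-\mu_n|$ and $\prod_{k<n}\mu_k$ are therefore bounded below. Row $n$ of the F-relaxation residual propagator has entries $(\lambda-\mu_n)\mu_{n-1}\cdots\mu_{j+1}$, so its norm grows at least like $\sqrt{N_c}$.

### 3.3. Proof of Lemma 2

The auxiliary notation in this subsection is local.

**The case $\alpha\le1$.** Put $t=\tan(\pi\alpha/4)$, so that $R^{2s}=1+t^2$ and $\gamma=R/t$. The functions $t$, $t/\alpha$ and $\log R$ have power series in $\alpha$ with nonnegative coefficients. Hence $t$, $t/\alpha$, $\sqrt R$ and $Rt/\alpha$ are increasing and convex. We use the following values.

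| $\alpha$ | $0^+$ | $2/3$ | $1$ |
|---|---|---|---|
| $t/\alpha$ | $\pi/4$ | $\sqrt3/2$ | $1$ |
| $R$ | $1$ | $(4/3)^{3/2}$ | $2$ |
| $Rt/\alpha$ | $\pi/4$ | $4/3$ | $2$ |

In particular $t\le\alpha$ and $1\le R\le2$.

*Step 1: reductions.* If $R\lambda\le1$, increasing $g$ preserves (3.4), by the triangle inequality. So if $R\lambda\le1$ and $z>q\lambda^{-s}$, we replace $z$ by $q\lambda^{-s}$. Next, since $s\varphi\le\pi/2$, we may replace $\lambda^s$ in (3.4) by the larger number $\ell=\max\{\lambda^s,q/z\}$.

Put $Z=Rz\ell$ and $c_0=(3+\alpha)/6$, and define $\iota$ by $\varrho/Z=1-\iota\varrho$. Then

$$1/\ell\ge1+sq(1+c_0q),\qquad0\le\iota\le\tfrac34-s. \tag{3.9}$$

If $\ell=\lambda^s$, the first bound follows from the binomial series. Otherwise $z$ was not changed, and $1/\ell=z/q\ge1+q/2+q^2/3$.

The definition of $\ell$ gives $\iota\ge0$. If $\iota>0$, then $\ell=\lambda^s$ and $R\lambda>1$. From $z\le2(\lambda^{-1/2}-1)$ we get $q/z\ge\lambda^{3/4}$. Hence $\varrho/Z\ge1-(\frac34-s)\log(1/\lambda)$, and $\log(1/\lambda)\le q/\lambda\le\varrho$. This proves (3.9).

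*Step 2: maximization over the angle.* The function $x\mapsto\cos(\alpha\arccos x)$ is concave on $[0,1]$. With $y=\sqrt2\cos(\varphi/2)$, its tangent at $1/\sqrt2$ gives

$$R^s\cos s\varphi\le1+\alpha t(y-1).$$

Put $u=a^s$ and $b=1/t-\alpha\ge2(1-\alpha)$. After squaring (3.4), it suffices to prove

$$J:=u^2-1+2Zb(u-1)+2\alpha Z(uy-1)\le(1+g)^2-(1+g\ell)^2-Z^2. \tag{3.10}$$

Since $a\le1+\varrho$, we can write $a=1+\varrho(1-j^2)$ with $j\ge0$. The constraint on $a$ and $\varphi$ gives

$$\sqrt a\,y=j\sqrt{1-\varrho j^2/2}\le j-\varrho j^3/4.$$

Suppose that $a\ge1$. Then $u^2-1\le\alpha(a-1)$, $2(u-1)\le\alpha(a-1)$ and $u\le\sqrt a$. Put $\chi=1-j\in[0,1]$ and use $j^3\ge1-3\chi+2\chi^2$. We obtain

$$\begin{aligned}J/\alpha&\le(1+Zb)\varrho(1-j^2)+2Z(j-1)-\tfrac12Z\varrho j^3\\&\le-\tfrac12Z\varrho+2Z\varrho(b+\tfrac34-\iota)\chi-\varrho(1+(b+1)Z)\chi^2.\end{aligned}$$

Maximize over $\chi$, and note that $(b+1)Z\ge X:=\varrho/t$. This gives

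$$\frac J{\alpha Z^2}\le-\frac{1-\iota\varrho}2+\frac{\varrho(b+\frac34-\iota)^2}{1+X}. \tag{3.11}$$

Suppose instead that $a\le1$, so $j\ge1$. From $1-u\ge\alpha(1-\sqrt a)$ we get

$$uy\le\sqrt a\,y+\sqrt2\,(1/\alpha-1)(1-u).$$

In $J$, the last term is absorbed by $2Zb(u-1)$. Hence

$$J/\alpha\le\varrho(1-j^2)+2Z(j-1)-\tfrac12Z\varrho j^3\le-\tfrac12Z\varrho+2Z\varrho(\iota-\tfrac34)(j-1).$$

By (3.9), inequality (3.11) holds in this case too.

*Step 3: elimination of the frequency.* By (3.9), $g\ell=Z/t$ and $\iota t\le1$,

$$\frac{(1+g)^2-(1+g\ell)^2}{\alpha Z^2}\ge(1+c_0q)\Big(\frac{1-\iota\varrho}{Rt}+\frac q{t^2}\Big)\ge\frac1{Rt}+q\Big(\frac1{t^2}+\frac{c_0}{Rt}-\frac\iota t\Big).$$

Combine this with (3.11) and multiply by $Rt$. Then (3.10) follows from $\Delta+PX\ge QX/(1+X)$, where

$$\Delta=1-\frac{Rt}\alpha\Big(1-\frac\alpha2\Big),\quad P=1+\frac{c_0t}R-\iota t\Big(1+\frac{Rt}2\Big),\quad Q=R\big(1+t(\tfrac34-\alpha-\iota)\big)^2.$$

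Step 4 shows that $\Delta\ge0$. On the range (3.9) of $\iota$,

$$P\ge1-t(\tfrac54-\alpha)\ge\tfrac{39}{64}>\tfrac9{16}.$$

By the Cauchy–Schwarz inequality, it is enough to show that $\sqrt\Delta+\sqrt P\ge\sqrt Q$. Moreover,

$$-\partial_\iota\sqrt P\le t(2+R)/3\le t\sqrt R=-\partial_\iota\sqrt Q .$$

So only $\iota=0$ remains:

$$\sqrt\Delta+\sqrt{1+c_0t/R}\ge\sqrt R\,\big(1+t(\tfrac34-\alpha)\big). \tag{3.12}$$

*Step 4: verification of (3.12).* For $\alpha\le2/3$, monotonicity, convexity and the table give

$$Rt/\alpha\le\tfrac45(1+\alpha),\qquad t/R\ge\alpha/2,\qquad\sqrt R\le1+0.362\alpha,\qquad t\le\tfrac{\sqrt3}2\alpha.$$

Thus $\Delta\ge1-\frac25(1+\alpha)(2-\alpha)\ge\frac1{10}$, and the left side of (3.12) is at least $1.316+\alpha/8$. The right side is at most $1.122(1+0.362\alpha)$, which is smaller.

For $\varepsilon=1-\alpha\le1/3$ we have

$$Rt/\alpha\le2\alpha,\qquad t/R\ge\tfrac12(t/\alpha)^2\ge\tfrac38,\qquad\sqrt R\le1.415-0.52\varepsilon.$$

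Thus $\Delta\ge\varepsilon^2$ and $1+c_0t/R\ge59/48$, so the left side is at least $1.1+\varepsilon$. If $\varepsilon\ge1/4$, the right side is at most $1.285(1+\frac34(\varepsilon-\frac14))<1.1+\varepsilon$. If $\varepsilon\le1/4$, the tangent at $\alpha=1$ gives $t\ge1-1.6\varepsilon$. The right side is then at most

$$(1.415-0.52\varepsilon)(0.75+1.4\varepsilon-1.6\varepsilon^2)\le1.062+1.6\varepsilon-2.7\varepsilon^2<1.1+\varepsilon.$$

This settles the case $\alpha\le1$.

**The case $1<\alpha<2$.** Here $R=\gamma=2$, as for $\alpha=1$. Put $c=\cos(\varphi/2)$ and $\kappa=\sqrt{2\lambda a}$. Since $a\le1+2q$, we have $\kappa\le3/2$, and so $\kappa^\alpha\ge\frac23\kappa^2$. The addition formula gives $\cos s\varphi\le c-(\alpha-1)(1-c^2)$. The square of the left side of (3.4) is therefore at most

$$N(\alpha)=a^\alpha+g^2(2\lambda)^\alpha+2g\kappa^\alpha c-\tfrac43g\kappa^2(\alpha-1)(1-c^2).$$

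The function $N$ is convex, and $N(1)\le(1+g)^2$ by the first case. It remains to prove $N(2)\le(1+2z)^2$.

With $p=z\lambda$,

$$N(2)=a^2+16p^2+8pa\big(c-\tfrac23(1-c^2)\big).$$

We have $p\le q\le z$ and $p\le1/2$. Also $z\ge p/(1-p)$, so that $4z+4z^2\ge4p+8p^2+12p^3$.

Write $a=1+2qx$ with $x\in[-1,1]$. Then $a\cos\varphi=-q-x-qx^2$. For $x\ge0$, use $c\le c^2+\frac14$ and $x(1-x)\le\frac14$. For $x\le0$, use $c\le\frac12(1+c^2)$ and $-x^2\le x+\frac14$. The result is

$$N(2)\le(1+2qx)^2+16p^2+p\cdot\begin{cases}\frac{10}3(1-2x)-5q,&x\ge0,\\[2pt]\frac23\big(5-7x+q(17x-\frac{21}4)\big),&x\le0.\end{cases}$$

Both bounds are convex in $x$, so we check the endpoints.

- At $x=0$ both are at most $1+\frac{10}3p+\frac{25}2p^2\le1+4p+8p^2+12p^3$.
- At $x=-1$ the bound is at most $1+4q^2+4p+\frac76p^2\le1+4z^2+4z$.
- At $x=1$ it is at most $(1+2q)^2+11p^2-\frac{10}3p$. Since $z-q\ge q^2/2+q^3/3$, we have $(1+2z)^2-(1+2q)^2\ge2p^2+\frac{16}3p^3$. This suffices, because $16p^2-27p+10>0$ on $[0,1/2]$.

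The proof of Lemma 2 is complete. ∎

## 4. Sharpness of the convergence upper bound

In this section $\Omega$, $T$ and $\alpha$ are fixed, $m\ge2$ is arbitrary, and (2.1) holds with $\delta\le1$. We need two observations.

First, Weyl's law shows that the ratios of consecutive Dirichlet eigenvalues tend to one. Each FE eigenvalue converges as $h\to0$. Hence:

**(W)** For each $\eta>0$ there is $C_\eta$ such that, for $h\le h_0(N_c,\eta)$, every interval $[x,(1+\eta)x]$ with $C_\eta/N_c\le x\le1$ contains some $z_\omega$.

Second, suppose that (3.3) holds for either relaxation. Fix $\zeta$ with $1<|\zeta|<1/\rho$, and $z_0\le1$ with $|\zeta|\rho e^{2z_0}<1$. Put $n=\lfloor N_c/2\rfloor$. For the initial error $e_k=\lambda^{k-1}$, $k\ge1$, the recurrence in S1 gives

$$W_n=\frac\zeta{1-\zeta}\big(\lambda^{n-1}-\Pi_{1,n}(\zeta)\big).$$

Only terms with $\nu<n$ occur in $W_n$. By (3.5), they satisfy $|(E^\nu e)_n|\le K(\rho/\lambda)^\nu$. Therefore

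$$|\Pi_{1,n}(\zeta)|\le C(K,\rho,\zeta,z_0)\qquad\text{for all modes with }z\le z_0. \tag{4.1}$$

### 4.1. A lower bound for every clock

**Theorem 2.** *Let $0<\alpha<2$, $0<\rho<\rho_\alpha$ and $K>0$. For every sufficiently large $N_c$ and all sufficiently small $h$, depending on $N_c$, no clock makes either version of Algorithm 1 satisfy (3.3). The clock may depend on all discretization parameters.*

**Proof.** If $1/\rho_\alpha<r<1/\rho$, then $\operatorname{Re}(\mathrm ir)^s>1$. A small rotation of $\mathrm ir$ gives a nonreal $\zeta$ with

$$1<|\zeta|<1/\rho,\qquad\operatorname{Re}\zeta<0,\qquad\operatorname{Re}\zeta^s>1.$$

We show that $\log|w_k(\zeta)|$ has a positive average over the frequencies, whatever $\theta_k$ is.

Put $X(y)=y^{1/s}/(1+y^{1/s})$ and $u_k=\theta_k^s/\tilde\tau$. Then $x_k:=1-\mu_k=X(u_kz)$ and $w_k=1+(\zeta-1)x_k-\zeta q$. The function $1+(\zeta-1)x$ has no zero on $[0,1]$. Expanding in $q$ and using $\operatorname{Re}\zeta<0$, we find for small $z_0$ and $z\le z_0$ that

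$$\log|w_k|\ge F(x_k)+c_1z,\qquad F(x)=\log|1+(\zeta-1)x|-C_1z_0x,$$

where $c_1,C_1>0$ depend only on $\zeta$. The standard integral

$$\int_0^\infty\log(1+\zeta y^{1/s})\,\frac{dy}{y^2}=\frac{\pi\zeta^s}{\sin\pi s}$$

and $\operatorname{Re}\zeta^s>1$ show that the absolutely convergent integral $\int_0^\infty F(X(y))y^{-2}dy$ is positive for small $z_0$.

For small $z_0$ the function $|1+(\zeta-1)x|^2-e^{2C_1z_0x}$ is also convex on $[0,1]$, and it vanishes at $0$. So $F$ is first nonpositive and then positive. Fix such a $z_0$, small enough for (4.1) as well. There is then $y_0$ such that

$$\int_{y_1}^{y_2}F(X(y))\,\frac{dy}{y^2}\ge0\qquad\text{whenever }0\le y_1\le y_2\text{ and }y_2\ge y_0.$$

By distinguishing $uz_0\ge y_0$ from $uz_0<y_0$, we see that

$$\int_\epsilon^{z_0}F(X(uz))\,\frac{dz}{z^2}=u\int_{u\epsilon}^{uz_0}F(X(y))\,\frac{dy}{y^2}\ge-C_2$$

for all $u\ge0$ and $0<\epsilon<z_0$. Fix $\epsilon$ with $c_1\log(z_0/\epsilon)\ge C_2+1$. Then $G(u,z)=F(X(uz))+c_1z$ satisfies $\int_\epsilon^{z_0}G(u,z)z^{-2}dz\ge1$ for every $u$.

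Consequently some $z^*\in[\epsilon,z_0]$ has $\sum_{k=2}^nG(u_k,z^*)\ge(n-1)\epsilon$. The function $G$ extends continuously to the compact set $[0,\infty]\times[\epsilon,z_0]$. By (W), an actual mode in $[\epsilon,z_0]$ near $z^*$ therefore satisfies

$$\log|\Pi_{1,n}(\zeta)|\ge(n-1)\epsilon/2.$$

For large $N_c$ this contradicts (4.1). ∎

Theorems 1 and 2 identify the threshold for $\alpha\le1$. For the orders $\alpha=0.4$ and $\alpha=1$ tested in [8], it is $0.778\ldots$ and $1/2$. For $\alpha=1.4$ it lies between $0.323$ and $1/2$.

### 4.2. Time-independent coarse propagators

**Theorem 3.** *Let $0<\alpha<2$, $0<\rho<1$ and $K>0$. There are $c,C>0$ such that the following holds for every $N_c$ and all sufficiently small $h$, depending on $N_c$. Suppose that all coarse propagators equal $r(L_h)$, where $r$ is a real rational function of degree at most $D$. If (3.3) holds for either relaxation, then*

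$$D\ge c\log N_c-C.$$

*In particular, this bound applies to backward Euler on any coarse cylinder with $D$ layers.*

**Proof.** We may assume $N_c$ is large. Fix $r_2\in(1,1/\rho)$ and apply (4.1) with $\zeta=\pm r_2$. For $\mu=r(\xi)$ and $z\le z_0$, this gives $|\mu|+r_2|\lambda-\mu|\le1+C/N_c$. With $f=1-r$ we get

$$r_2|f(\xi)-q|\le f(\xi)+C/N_c.$$

By (2.2), there are positive constants such that

$$c_3\le\frac{f(\xi_\omega)}{\tilde\tau\xi_\omega^s}\le C_3\qquad\text{whenever }C_4/N_c\le z_\omega\le z_0. \tag{4.2}$$

Enlarge $C_4$ so that (W) applies with $1+\eta=2^s$, and define $\xi_*$ by $\tilde\tau\xi_*^s=C_4/N_c$. Choose $H\ge4$ with

$$\min\{s,1-s\}\log H\ge1+\log(C_3/c_3).$$

Consider the annuli $\xi_*H^{4l}\le|\xi|<\xi_*H^{4l+4}$, $l\in\mathbb Z$. Those whose positive real parts lie in the range of (4.2) number $J\ge c\log N_c-C$. At most $2D$ of them contain a zero or pole of $f$.

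In each of the others, use (W) to choose eigenvalues

$$\xi'\in\xi_*H^{4l}[H,2H],\qquad\xi''\in\xi_*H^{4l}[H^3/2,H^3].$$

Factor $f$. Write each factor $|\xi-p|$ as $\xi|1-p/\xi|$ if $p$ lies in the inner disc, and as $|p||1-\xi/p|$ otherwise. Then

$$\log\frac{f(\xi'')}{f(\xi')}=n_l\log\frac{\xi''}{\xi'}+\epsilon_l,\qquad n_l\in\mathbb Z.$$

A zero or pole separated from this annulus by $j\ge0$ other annuli contributes at most $4H^{-1-4j}$ to $|\epsilon_l|$. Hence $\sum_l|\epsilon_l|\le6D$.

On the other hand, $\xi''/\xi'\ge H$, so (4.2) and the choice of $H$ force $|\epsilon_l|\ge1$. Thus $J\le8D$. ∎

## 5. Conclusions

For backward Euler on a uniform temporal mesh and a sufficiently resolved extension, the coarse grid of two-level MGRIT does not need the extended dimension. One heat step per coarse interval suffices when the step sizes follow (3.1), whereas no time-independent rational propagator of bounded degree converges uniformly. For $\alpha\le1$, the infimum of the uniform convergence factors over all clocks is exactly $\cos(\pi\alpha/4)^{2/\alpha}$.

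The exact threshold for $1<\alpha<2$ remains open, as do graded fine meshes and FCF-relaxation without the shift of the clock. Our results are analytical: we have not estimated $K$ or $\delta_0$ numerically, or measured run times.

## References

[1] L. Caffarelli, L. Silvestre, An extension problem related to the fractional Laplacian, Comm. Partial Differential Equations 32 (2007) 1245–1260.

[2] R. H. Nochetto, E. Otárola, A. J. Salgado, A PDE approach to space-time fractional parabolic problems, SIAM J. Numer. Anal. 54 (2016) 848–873.

[3] J.-L. Lions, Y. Maday, G. Turinici, Résolution d'EDP par un schéma en temps «pararéel», C. R. Acad. Sci. Paris Sér. I 332 (2001) 661–668.

[4] R. D. Falgout, S. Friedhoff, Tz. V. Kolev, S. P. MacLachlan, J. B. Schroder, Parallel time integration with multigrid, SIAM J. Sci. Comput. 36 (2014) C635–C661.

[5] M. J. Gander, S. Vandewalle, Analysis of the parareal time-parallel time-integration method, SIAM J. Sci. Comput. 29 (2007) 556–578.

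[6] V. A. Dobrev, Tz. Kolev, N. A. Petersson, J. B. Schroder, Two-level convergence theory for multigrid reduction in time (MGRIT), SIAM J. Sci. Comput. 39 (2017) S501–S527.

[7] B. S. Southworth, Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time, SIAM J. Matrix Anal. Appl. 40 (2019) 564–608.

[8] X. Yue, K. Pan, J. Zhou, Z. Weng, S. Shu, J. Tang, A multigrid-reduction-in-time solver with a new two-level convergence for unsteady fractional Laplacian problems, arXiv:1906.06829.

[9] S.-L. Wu, T. Zhou, Fast parareal iterations for fractional diffusion equations, J. Comput. Phys. 329 (2017) 210–226.

[10] C. Huang, S.-L. Wu, Convergence of parareal algorithms for PDEs with fractional Laplacian and a non-constant coefficient, East Asian J. Appl. Math. 8 (2018) 746–763.

[11] B. Jin, Q. Lin, Z. Zhou, Optimizing coarse propagators in parareal algorithms, arXiv:2311.15320.

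[12] M. J. Gander, M. Ohlberger, S. Rave, A parareal algorithm without coarse propagator?, arXiv:2409.02673.

[13] S. Bochner, Diffusion equation and stochastic processes, Proc. Natl. Acad. Sci. USA 35 (1949) 368–370.

[14] C. Hofreither, A unified view of some numerical methods for fractional diffusion, Comput. Math. Appl. 80 (2020) 332–350.

[15] L. F. James, Lamperti-type laws, Ann. Appl. Probab. 20 (2010) 1303–1340.

[16] L. Kuipers, H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York, 1974.

[17] M. J. Gander, F. Kwok, H. Zhang, Multigrid interpretations of the parareal algorithm leading to an overlapping variant and MGRIT, Comput. Vis. Sci. 19 (2018) 59–74.
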